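\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Structural identifiability at statistical equilibrium is undecidable for partially observed quadratic stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Structural identifiability of polynomial ordinary differential equation (ODE) models can be decided by algorithm, and comparable tools are sought for stochastic differential equation (SDE) models. In this work, we prove that no general algorithm exists for polynomial SDEs observed at statistical equilibrium. From any two-counter machine we construct an SDE with quadratic drift and noise coefficients, one unknown parameter, and one observed variable. The unobserved variables remain in a bounded convex domain, inside which the diffusion matrix is positive definite, and the stationary distribution is unique. If the machine halts, the stationary mean of the observed variable determines the parameter. If it does not, the observed variable is exactly the same Ornstein-Uhlenbeck process for every parameter value. The dimension grows with the machine, but can be fixed if one drift term may have arbitrary degree. The construction uses state-dependent noise in the unobserved variables, correlated with the noise in the observed variable. We also show that the corresponding question is decidable for polynomial ODEs with a unique stationary distribution on a compact semialgebraic set. Decidability for SDEs started from a known state is not settled here.
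\end{abstract}

\section{Introduction}

Fluctuations about a steady state carry information about the mechanisms that produce them, and stochastic models are routinely calibrated to such data. Calibration can succeed only if the parameters are \textit{structurally identifiable}, meaning that distinct values give distinct distributions of the observations \cite{Bellman}. For polynomial ordinary differential equation (ODE) models, this can be checked mechanically. Differential algebra supplies terminating algorithms for identifiability \cite{Ljung,Hong}, and equivalence of polynomial control systems is likewise decidable \cite{Clemente}.

Much less is available for stochastic differential equation (SDE) models. There are criteria for fully observed reaction networks \cite{Faul}, and methods for partially observed systems based on closed moment equations \cite{Browning20}. Related techniques apply to velocity-jump processes \cite{Ceccarelli}. Browning, Chappell, Rahkooy, Loman and Baker \cite{Browning25} define identifiability through the distribution of observed sample paths, with statistical equilibrium as the default regime. For a class of two-dimensional models, they eliminate unobserved moments from an infinite recurrence relation and obtain identifiable parameter combinations order by order. They point out two limitations. Their procedure gives no indication of when all combinations have been found, and it is unclear whether it extends to more general non-linear or higher-dimensional systems.

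In this work, we show that no method can remove both limitations. Identifiability at equilibrium is undecidable for SDEs with quadratic coefficients, a single unknown parameter, and a single observed variable, when the number of unobserved variables is unrestricted (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The models in the proof have a unique stationary distribution and finite moments of every order. Each is either identifiable from the mean alone, or has an output that carries no information about the parameter. To our knowledge, this is the first undecidability theorem for the identifiability of SDE models.

The closest earlier results concern other models or other properties. These include the complexity of identifiability for finite hidden Markov models \cite{Zubia}, the hardness of moment invariants for probabilistic programs \cite{Mullner}, and the undecidability of stability for polynomial ODEs \cite{Korda} and of the existence of a stationary distribution for Hawkes processes \cite{Baeumer}. Undecidability in dynamics is usually proved by making trajectories carry out a computation. Non-degenerate noise corrupts such simulations, and tends to make long-term statistics computable \cite{Braverman}. We instead place the computation in the Taylor coefficients of a stationary conditional expectation, where it runs without error.

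Several ingredients have precedents. Storing integers in the exponents of a power series solution is familiar from Denef and Lipshitz \cite{Denef}. Neutralising the incorrect branch of a zero test with a duplicate branch goes back to Jan\v{c}ar \cite{Jancar}. Embedding a signed linear system as a small perturbation of a probabilistic one is an idea of Turakainen \cite{Turakainen}, and we implement it with the matrix-valued SDEs of quantum filtering \cite{Barchielli}. The new steps are an exact zero test built from the resolvent of a diffusion, and an observation equation whose entire output distribution is independent of the parameter when one conditional expectation vanishes.

We give definitions in Section~\ref{sec:prelim} and prove the main theorem in Section~\ref{sec:sde}. In Section~\ref{sec:ode}, we show that the equilibrium problem is decidable for uniquely ergodic polynomial ODEs on compact sets. We conclude with a discussion of the scope of these results.

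\section{Preliminaries}\label{sec:prelim}

We consider an observed variable $x(t)\in\R$ and unobserved variables $\mathbf y(t)\in\R^d$, governed by the It\^o equations
\begin{equation}\label{eq:class}
\begin{aligned}
\dd x&=\big(-x+\varphi(\mathbf y)\big)\,\dd t+\dd W_0,\\
\dd\mathbf y&=\mathbf f(\mathbf y,\theta)\,\dd t+\mathbf g(\mathbf y)\,\dd\mathbf W.
\end{aligned}
\end{equation}
Here, $\mathbf W$ is a standard Wiener process whose first component is $W_0$, and $\theta\in[-1,1]$ is unknown. The functions $\varphi$, $\mathbf f$ and $\mathbf g$ are polynomials with rational coefficients, with $\varphi$ linear and $\mathbf f$ affine in $\theta$. The model is \textit{quadratic} if $\mathbf f$ and $\mathbf g$ have degree at most two in $\mathbf y$.

\begin{definition}\label{def:regular}
A model \eqref{eq:class}, given together with a bounded, open, convex, semialgebraic set $\Omega\subset\R^d$, is \textnormal{regular} if the following hold for every $\theta$.
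\begin{enumerate}
\item If $\mathbf y(0)\in\overline\Omega$, then almost surely $\mathbf y(t)\in\Omega$ for all $t>0$.
\item The diffusion matrix of $(x,\mathbf y)$ is positive definite at every point of $\R\times\Omega$.
\item Each of the processes $\mathbf y$ and $(x,\mathbf y)$ has exactly one stationary distribution, on $\overline\Omega$ and $\R\times\overline\Omega$ respectively, and all of its moments are finite.
\end{enumerate}
\end{definition}

The next definition is that of \cite{Browning25}, applied to the stationary solution.

\begin{definition}\label{def:ident}
Write $\theta\sim\theta^*$ if the stationary observed processes at $\theta$ and $\theta^*$ have the same finite-dimensional distributions. The parameter is \textnormal{globally identifiable at equilibrium} if $\theta\sim\theta^*$ implies $\theta=\theta^*$, and \textnormal{locally identifiable at equilibrium} if the implication holds for $\theta^*$ near $\theta$. A set of functions of the parameter is an \textnormal{exhaustive set of identifiable combinations} if $\theta\sim\theta^*$ holds exactly when all of them agree at $\theta$ and $\theta^*$.
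\end{definition}

A linear example, outside the class \eqref{eq:class}, shows how a parameter can disappear at equilibrium. For $\theta>0$, let $\dd x=(-x+y)\dd t+\dd W_0$ and $\dd y=-\theta y\,\dd t-2\theta\,\dd W_0$. From a known state with $y(0)\ne0$, the mean of $x(t)$ determines $\theta$. At equilibrium, however, the forcing $y\,\dd t+\dd W_0$ is white noise passed through a filter with frequency response $(\ii\omega-\theta)/(\ii\omega+\theta)$. This has modulus one, so $x$ is the same Ornstein-Uhlenbeck process for all $\theta$. We will make a cancellation of this kind depend on the outcome of a computation.

A \textit{two-counter machine} is a finite program acting on two non-negative integers. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. We use two results of Minsky \cite[Chapter 14]{Minsky}. No algorithm decides whether a given machine halts from $(0,0)$. There is also a fixed machine for which no algorithm decides, given $n$, whether it halts from $(n,0)$.

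Our construction is suited to a variant in which the sum of the counters never decreases. For $i\in\{1,2\}$, let $i'$ denote the other index.

\begin{definition}
A \textnormal{sweep machine} has counters $m=(m_1,m_2)$ and finitely many states, including an initial state $q_0$ and a halting state $h$. Each state other than $h$ carries one of two instructions.
\begin{itemize}
\item $\mathrm{add}(i;p)$: increase $m_i$ by one and go to state $p$.
\item $\mathrm{move}(i;p,p')$: increase $m_{i'}$ by one. If $m_i>0$, decrease $m_i$ by one and go to $p$. Otherwise go to $p'$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sweep}
From a two-counter machine one can compute a sweep machine that, for every $n\ge0$, halts from $(2^n-1,0)$ if and only if the two-counter machine halts from $(n,0)$.
\end{lemma}

The proof uses the usual encoding by prime powers, and is given in Appendix~\ref{app:sweep}.

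\section{Partially observed quadratic systems}\label{sec:sde}

\begin{theorem}\label{thm:main}
From a two-counter machine and an integer $n\ge0$, one can compute a regular model \eqref{eq:class} with the following properties.
\begin{enumerate}
\item[(a)] If the machine does not halt from $(n,0)$, then for every $\theta$ the stationary process $x$ has the distribution of the stationary solution of $\dd x=-x\,\dd t+\dd W$.
\item[(b)] If the machine halts from $(n,0)$, then there is a constant $c>0$ such that the stationary mean is $\E(x)=c\theta$ for every $\theta$.
\end{enumerate}
The integer $n$ enters only through the real and imaginary parts of one complex monomial of degree $2^n-1$ in the drift. All other terms have degree at most two in the state variables.
\end{theorem}

\begin{corollary}\label{cor:main}
No algorithm performs any one of the following tasks correctly on all regular quadratic models.
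\begin{enumerate}
\item Decide whether $\theta$ is globally, or locally, identifiable at equilibrium.
\item Output a finite exhaustive set of identifiable polynomial combinations, whenever one exists.
\item Decide whether the stationary observed process has the distribution of a given Ornstein-Uhlenbeck process.
\item Decide whether the stationary mean of $x$ is zero.
\end{enumerate}
The same is true for regular models of one fixed dimension and unrestricted degree.
\end{corollary}

\begin{proof}
Each task separates case (a) from case (b). For the second, an exhaustive set exists in both cases, and contains a non-constant polynomial exactly in case (b). Taking $n=0$ and varying the machine gives the quadratic statement. Taking Minsky's fixed machine and varying $n$ gives the statement in fixed dimension.
\end{proof}

The unobserved state will be a pair $(Z,\rho)$, where $Z$ lies in the unit ball of $\mathbb C^2$ and $\rho$ is a matrix. The entries of $\E(\rho\mid Z=z)$ solve a linear system of differential equations. We first design this system so that its solution lists the configurations of a sweep machine, and then realise it with an SDE.

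\subsection{A diffusion with factorised eigenvalues}

Let $\B$ be the open unit ball of $\mathbb C^2=\R^4$. Set $s(z)=1-|z|^2$ and
\[
K_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&\ii\\ \ii&0\end{pmatrix}.
\]
Let $U_j$ denote differentiation along the real vector field $z\mapsto K_jz$. Consider
\begin{equation}\label{eq:Z}
\dd Z=-2Z\,\dd t+K_1Z\,\dd Y_1+K_2Z\,\dd Y_2+s(Z)\,\dd\beta .
\end{equation}
Suppose for now that $Y_1,Y_2\in\R$ and $\beta\in\R^4$ are independent standard Wiener processes. Since $K_j^2=-I$, the generator is
\[
L=\tfrac12\big(U_1^2+U_2^2\big)+\tfrac12s^2\Delta-z\cdot\nabla,
\]
where the Laplacian, gradient and dot product are those of $\R^4$.

Write $z^m=z_1^{m_1}z_2^{m_2}$ and $R_i=z_{i'}\,\partial/\partial z_i$. On holomorphic functions,
\begin{equation}\label{eq:UR}
U_1=R_1-R_2,\qquad U_2=\ii(R_1+R_2),\qquad\Delta=0 .
\end{equation}
Thus $\frac12(U_1^2+U_2^2)=-(R_1R_2+R_2R_1)$, which multiplies $z^m$ by $-(2m_1m_2+m_1+m_2)$. Since $z\cdot\nabla$ multiplies $z^m$ by $m_1+m_2$, we obtain
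\begin{equation}\label{eq:eig}
(2-L)z^m=\lambda(m)z^m,\qquad\lambda(m)=2(m_1+1)(m_2+1).
\end{equation}
This factorisation is the source of the zero test. Applying $R_i$ to $z^m$ produces a factor $m_i$. When $m_i>0$, inverting $2-L$ divides by the same factor, and so leaves the indicator of $m_i>0$.

Let $\gamma$ be the probability density on $\B$ proportional to $s^{-2}\mathrm e^{-1/s}$, and use the same symbol for the corresponding measure. Direct differentiation gives
\[
\tfrac12s^2\Delta f-z\cdot\nabla f=\frac1{2\gamma}\nabla\cdot\big(s^2\gamma\nabla f\big).
\]
The density vanishes to infinite order at the boundary, and the flows of $U_1$ and $U_2$ are rotations that preserve it. Hence, on smooth functions on $\overline\B$, each $U_j$ is antisymmetric in $L^2(\gamma)$, and $L$ is symmetric and non-positive. We also write $L$ for its Friedrichs extension. Then $\Gamma=(2-L)^{-1}$ is self-adjoint, $\|\Gamma\|\le\frac12$, and $\Gamma z^m=z^m/\lambda(m)$. Distinct monomials $z^m$ are orthogonal, because $\gamma$ is invariant under separate rotations of $z_1$ and $z_2$.

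\subsection{A recurrence relation that simulates the machine}

Fix the sweep machine from Lemma~\ref{lem:sweep}. Let $S$ consist of its states, together with three auxiliary labels $q^1,q^2,q^3$ for each state $q$ that carries a move instruction. Set
\[
N=|S|+3,\qquad\varepsilon=\frac1{8N^3},\qquad\sigma(z)=z_1^{2^n-1}.
\]
We introduce a function $v_q(z)$ for every $q\in S$. If $q$ carries $\mathrm{move}(i;p,p')$, the auxiliary functions satisfy
\begin{equation}\label{eq:aux}
(2-L)v_{q^1}=\varepsilon R_iv_q,\qquad(2-L)v_{q^2}=\varepsilon R_{i'}v_{q^1},\qquad(2-L)v_{q^3}=\varepsilon z_{i'}v_q.
\end{equation}
For a machine state, $2-L$ applied to its function equals the sum of the contributions that the state receives under the following rules.
\begin{itemize}
\item The initial state $q_0$ receives $\varepsilon\sigma$.
\item If $q$ carries $\mathrm{add}(i;p)$, then $p$ receives $\varepsilon z_iv_q$.
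\item If $q$ carries $\mathrm{move}(i;p,p')$, then $p$ receives $\varepsilon R_iv_q$, and $p'$ receives $\varepsilon\big(\frac\varepsilon2v_{q^3}-z_{i'}v_{q^2}\big)$.
\end{itemize}
With $e_q$ the standard basis vectors, the whole system has the form
\begin{equation}\label{eq:v}
(2-L)v=\varepsilon\big(A_1R_1v+A_2R_2v+M(z)v+\sigma e_{q_0}\big).
\end{equation}
The entries of $A_1$ and $A_2$ are $0$ or $1$. Those of $M(z)$ belong to $\{0,\varepsilon/2,\pm z_1,\pm z_2\}$.

\begin{lemma}\label{lem:v}
System \eqref{eq:v} has a holomorphic solution $v$, smooth on $\overline\B$, with the following property. If the sweep machine does not halt from $(2^n-1,0)$, then $v_h=0$. If it halts after $\tau$ steps with counters $m$, then $v_h=c_\tau z^m$ for some $0<c_\tau\le\varepsilon^{\tau+1}$.
\end{lemma}

\begin{proof}
Suppose that $q$ carries $\mathrm{move}(i;p,p')$ and that $v_q=z^m$. Let $\chi=1$ if $m_i>0$, and $\chi=0$ otherwise. By \eqref{eq:eig}, equations \eqref{eq:aux} are solved by the monomials
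\begin{equation}\label{eq:auxsol}
v_{q^1}=\frac{\varepsilon\chi\,z^mz_{i'}/z_i}{2(m_{i'}+2)},\qquad
v_{q^2}=\frac{\varepsilon^2\chi\,z^m}{4(m_i+1)(m_{i'}+2)},\qquad
v_{q^3}=\frac{\varepsilon\,z^mz_{i'}}{2(m_i+1)(m_{i'}+2)} .
\end{equation}
The contributions to $p$ and $p'$ are therefore
\[
\varepsilon m_i\,z^mz_{i'}/z_i\qquad\text{and}\qquad\frac{\varepsilon^3(1-\chi)}{4(m_i+1)(m_{i'}+2)}\,z^mz_{i'} .
\]
Exactly one is non-zero. It goes to the state that the machine enters next, and its exponent is the next pair of counter values. The same is immediate for an add instruction.

Let $(q_l,m^l)$, $l=0,1,\dots$, be the finite or infinite run from $m^0=(2^n-1,0)$. We have shown that, unless $q_l=h$, the monomial $z^{m^l}$ at $q_l$ contributes only $\omega_lz^{m^{l+1}}$, at $q_{l+1}$. In each of the three cases, $0<\omega_l\le\varepsilon\lambda(m^{l+1})$. Define
\[
c_0=\varepsilon/\lambda(m^0),\qquad c_{l+1}=c_l\,\omega_l/\lambda(m^{l+1}),
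\]
so that $0<c_l\le\varepsilon^{l+1}$. Let $v^{(l)}$ be the vector with entry $c_lz^{m^l}$ at $q_l$, with $c_l$ times the entries \eqref{eq:auxsol} at the auxiliary labels of $q_l$ if it has any, and with zeros elsewhere. Then
\[
\big(2-L-\varepsilon(A_1R_1+A_2R_2+M)\big)v^{(l)}
=\lambda(m^l)c_lz^{m^l}e_{q_l}-\lambda(m^{l+1})c_{l+1}z^{m^{l+1}}e_{q_{l+1}},
\]
where the last term is absent if $q_l=h$. The degree of $z^{m^l}$ is at most $2^n-1+l$, so $v=\sum_lv^{(l)}$ converges uniformly on $\overline\B$ with all derivatives. The right-hand sides telescope to $\varepsilon\sigma e_{q_0}$, which proves \eqref{eq:v}. The description of $v_h$ follows from the construction.
\end{proof}

A monomial of positive degree has mean zero under $\gamma$. We use one further equation, which also introduces the parameter, to convert $v_h\ne0$ into a non-zero mean. With $\zeta=z_1+z_2$, it is
\begin{equation}\label{eq:w}
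(2-L)w=\varepsilon\big(\theta v_h+\bar\zeta w\big).
\end{equation}

\begin{lemma}\label{lem:w}
Equation \eqref{eq:w} has a unique solution $w$ in the domain of $L$. If the machine does not halt, then $w=0$. If it halts, then $\int w\,\dd\gamma=c'\theta$ for a constant $c'>0$.
\end{lemma}

\begin{proof}
Since $|\zeta|\le\sqrt2$, the operator $\varepsilon\Gamma\bar\zeta$ has norm less than one. The unique solution is
\[
w=\varepsilon\theta\sum_{k\ge0}(\varepsilon\Gamma\bar\zeta)^k\,\Gamma v_h,
\]
which vanishes if $v_h=0$. Taking adjoints in the inner product $(f,g)=\int f\bar g\,\dd\gamma$ gives
\[
\int w\,\dd\gamma=\varepsilon\theta\sum_{k\ge0}\big(\Gamma v_h,(\varepsilon\zeta\Gamma)^k1\big).
\]
By \eqref{eq:eig} and induction, $(\varepsilon\zeta\Gamma)^k1=\sum_{m_1+m_2=k}b_mz^m$ with every $b_m>0$. If $v_h=c_\tau z^m$, orthogonality leaves a single term, and $c'=\varepsilon c_\tau b_m\|z^m\|^2/\lambda(m)>0$.
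\end{proof}

\subsection{The stochastic model}

We index $N\times N$ matrices by $S\cup\{o,a,b\}$, where $o,a,b$ are new labels, and write $e_{pq}$ for the matrix units. Matrices and vectors indexed by $S$ are extended by zero. A \textit{density matrix} is a positive semidefinite Hermitian matrix of trace one. We use the reference density matrix
\[
D=\frac{I+e_{bb}}{N+1}.
\]
For Hermitian $\rho$, define the real-linear map $\mathcal B(z)\rho=2\big((\tr\rho)D-\rho\big)+X+X^*$, where
\begin{equation}\label{eq:X}
X=\varepsilon\sum_{p,q\in S}M_{qp}(z)\rho_{po}\,e_{qo}+\varepsilon\sigma(z)(\tr\rho)\,e_{q_0o}+\varepsilon\big(\theta\rho_{ho}+\bar\zeta\rho_{ab}\big)e_{ab}.
\end{equation}
Note that $\mathcal B(z)\rho$ has trace zero. The noise is specified by
\begin{equation}\label{eq:C}
C_0=\varepsilon(2e_{ba}-e_{ab}),\qquad C_1=\frac\varepsilon2(A_2-A_1),\qquad C_2=\frac{\ii\varepsilon}2(A_1+A_2),
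\end{equation}
together with $N^2$ further matrices $C_3,\dots,C_J$. These are $\varepsilon$ times the standard basis $e_{pp}$, $e_{pq}+e_{qp}$, $\ii(e_{pq}-e_{qp})$ of the Hermitian matrices, and serve only to make the noise non-degenerate. Set
\[
\mathcal C_j\rho=C_j\rho+\rho C_j^*,\qquad\varphi_j(\rho)=\tr(\mathcal C_j\rho).
\]
Two consequences of the choice of $C_0$ and $D$ will be needed:
\begin{equation}\label{eq:C0}
\mathcal C_0D=0,\qquad\varphi_0(\rho)=2\varepsilon\operatorname{Re}\rho_{ab}.
\end{equation}

Let $W_0,\dots,W_J$ and $\beta$ be independent standard Wiener processes, and let
\[
Y_j(t)=W_j(t)+\int_0^t\varphi_j(\rho(u))\,\dd u .
\]
The model is
\begin{equation}\label{eq:model}
\begin{aligned}
\dd x&=-x\,\dd t+\dd Y_0,\\
\dd Z&=-2Z\,\dd t+K_1Z\,\dd Y_1+K_2Z\,\dd Y_2+s(Z)\,\dd\beta,\\
\dd\rho&=\mathcal B(Z)\rho\,\dd t+\sum_{j=0}^J\big(\mathcal C_j\rho-\varphi_j(\rho)\rho\big)\dd W_j .
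\end{aligned}
\end{equation}
The unobserved state is $\mathbf y=(Z,\rho)$, and $\Omega$ is the product of $\B$ with the set of positive definite density matrices. We take real and imaginary parts as coordinates, and eliminate one diagonal entry using $\tr\rho=1$. Then \eqref{eq:model} has the form \eqref{eq:class}, with rational coefficients and $d=N^2+3$. Only $\sigma$ depends on $n$, and every other term has degree at most two.

\begin{lemma}\label{lem:regular}
Model \eqref{eq:model} is regular. Furthermore, let $\mathbb Q$ be a measure under which $Y_0,\dots,Y_J$ and $\beta$ are independent standard Wiener processes, $Z$ solves \eqref{eq:Z}, and
\begin{equation}\label{eq:xi}
\dd\xi=\mathcal B(Z)\xi\,\dd t+\sum_{j=0}^J\mathcal C_j\xi\,\dd Y_j .
\end{equation}
If $(Z(0),\xi(0))\in\overline\Omega$, then $\tr\xi$ is a positive $\mathbb Q$-martingale. Under the measure $\tr\xi(T)\,\dd\mathbb Q$, the pair $(Z,\xi/\tr\xi)$ solves the last two equations of \eqref{eq:model} on $[0,T]$, with the same processes $Y_j$.
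\end{lemma}

We prove this in Appendix~\ref{app:regular}.

\subsection{Moment equations at equilibrium}

Although \eqref{eq:model} is non-linear, moments that are of first order in $\rho$ satisfy a closed infinite system. Let $\mathcal T$ be the space of real functions $F(z,\rho)$ that are smooth in $z\in\overline\B$ and real-linear in the Hermitian matrix $\rho$. For $k\in\R$, define
\[
\mathcal G_kF(z,\rho)=(LF)(z,\rho)+\sum_{j=1}^2(U_jF)(z,\mathcal C_j\rho)+F\big(z,\mathcal B(z)\rho+k\,\mathcal C_0\rho\big),
\]
where $L$ and $U_j$ act on the first argument. For a $\gamma$-integrable function $r$ with Hermitian values, write $\langle F,r\rangle=\int F(z,r(z))\,\dd\gamma$. Let $\mu(F)$ denote the stationary expectation of $F(Z,\rho)$.

\begin{lemma}\label{lem:moments}
Suppose that $\int\tr r\,\dd\gamma=1$ and that $\langle\mathcal G_0F,r\rangle=0$ for all $F\in\mathcal T$.
\begin{enumerate}
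\item[(i)] We have $\mu(F)=\langle F,r\rangle$ for all $F\in\mathcal T$.
\item[(ii)] If also $\mathcal C_0r=0$, then $Y_0$ has the distribution of a standard Wiener process when $(Z,\rho)$ is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathcal E_k(t)=\exp(kY_0(t)-k^2t/2)$. For $z\in\overline\B$ and any Hermitian $\rho$, define
\[
P_t^kF(z,\rho)=\E_{\mathbb Q}\big[\mathcal E_k(t)F(Z(t),\xi(t))\big],\qquad(Z(0),\xi(0))=(z,\rho).
\]
This is a semigroup in $t$, and is linear in $\rho$ because \eqref{eq:xi} is linear. When $\rho$ is a density matrix, Lemma~\ref{lem:regular} and the linearity of $F$ give
\begin{equation}\label{eq:P}
P_t^kF(z,\rho)=\E_{z,\rho}\big[\mathcal E_k(t)F(Z(t),\rho(t))\big],
\end{equation}
where the expectation is that of model \eqref{eq:model}.

We first check that $P_t^k$ maps $\mathcal T$ into itself. Cut off the coefficients of the equations for $(Z,\rho,Y_0)$ smoothly outside a neighbourhood of $\overline\Omega$, and extend $F$ from $\overline\Omega$ in the same way. This does not alter \eqref{eq:P}. Solutions of an SDE whose coefficients are smooth and bounded with all derivatives depend smoothly on the initial condition, and their derivatives have locally bounded moments of every order \cite[Section 4.6]{Kunita}. Since $\varphi_0$ is bounded, $\mathcal E_k(t)$ also has bounded moments of every order. Thus \eqref{eq:P} is smooth in $z$. Density matrices span the Hermitian matrices, so $P_t^kF\in\mathcal T$.

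Under $\mathbb Q$, It\^o's lemma gives $P_\delta^kF-F=\int_0^\delta P_u^k\mathcal G_kF\,\dd u$. The terms containing $U_j$ come from the covariation of $Z$ with $\xi$, and the term containing $k$ from that of $\mathcal E_k$ with $\xi$. Hence $(P_\delta^kF-F)/\delta\to\mathcal G_kF$ pointwise as $\delta\downarrow0$, with a bound proportional to $\|\rho\|$. Applying this to $P_t^kF$, we see that the continuous function $t\mapsto\langle P_t^kF,r\rangle$ has right derivative $\langle\mathcal G_kP_t^kF,r\rangle$. This vanishes if $k=0$, and for all $k$ if $\mathcal C_0r=0$. In either case,
\begin{equation}\label{eq:inv}
\langle P_t^kF,r\rangle=\langle F,r\rangle\qquad\text{for all }t\ge0\text{ and }F\in\mathcal T.
\end{equation}

The process $(Z,\rho)$ is Feller on the compact set $\overline\Omega$. Every limit point of its time-averaged distributions is stationary, and so equals $\mu$. By linearity,
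\[
\frac1T\int_0^TP_t^0F(z,\rho)\,\dd t\longrightarrow\mu(F)\tr\rho
\]
for all $z\in\overline\B$ and Hermitian $\rho$, with a bound proportional to $\|\rho\|$ that is uniform in $z$ and $T$. Averaging \eqref{eq:inv} with $k=0$ and using dominated convergence proves (i).

Under the hypothesis of (ii), part (i) and \eqref{eq:inv} give $\mu(P_t^kF)=\mu(F)$ for every $k$. Take $0=t_0<\dots<t_l$, put $\delta_i=t_i-t_{i-1}$, and let $F_0(z,\rho)=\tr\rho$. By \eqref{eq:P} and the Markov property,
\[
\E\exp\sum_{i=1}^l\Big(k_i\big(Y_0(t_i)-Y_0(t_{i-1})\big)-\tfrac12k_i^2\delta_i\Big)
=\mu\big(P_{\delta_1}^{k_1}\cdots P_{\delta_l}^{k_l}F_0\big)=\mu(F_0)=1
\]
for all real $k_1,\dots,k_l$. The increments of $Y_0$ are therefore independent centred Gaussians with variances $\delta_i$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The coefficients of \eqref{eq:model} are computed from the program of the sweep machine and from $n$, without running the machine. The model is regular by Lemma~\ref{lem:regular}. With $v$ and $w$ from Lemmas~\ref{lem:v} and \ref{lem:w}, set
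\[
r=D+V+V^*,\qquad V=ve_o^*+w\,e_{ab}.
\]
Then $\tr r=1$. The matrices $C_1$ and $C_2$ are supported on $S\times S$, so
\[
\mathcal C_jr=\mathcal C_jD+(C_jv)e_o^*+e_o(C_jv)^*,\qquad j=1,2.
\]
This expression is smooth and does not involve $w$. The symmetry of $L$ and antisymmetry of $U_j$ now give
\begin{equation}\label{eq:forward}
\langle\mathcal G_0F,r\rangle=\big\langle F,\;Lr-U_1\mathcal C_1r-U_2\mathcal C_2r+\mathcal Br\big\rangle .
\end{equation}
Since $v$ is holomorphic, \eqref{eq:UR} and \eqref{eq:C} give
\[
-C_1U_1v-C_2U_2v=\varepsilon(A_1R_1v+A_2R_2v).
\]
The constant matrices $D$ and $\mathcal C_jD$ are annihilated by $L$ and $U_j$. Thus the matrix on the right of \eqref{eq:forward} is $H+H^*$, where
\begin{align*}
H={}&\Big((L-2)v+\varepsilon\big(A_1R_1v+A_2R_2v+Mv+\sigma e_{q_0}\big)\Big)e_o^*\\
&+\Big((L-2)w+\varepsilon\big(\theta v_h+\bar\zeta w\big)\Big)e_{ab}.
\end{align*}
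By \eqref{eq:v} and \eqref{eq:w}, $H=0$. Lemma~\ref{lem:moments} therefore applies to $r$.

Suppose that the machine does not halt. Then $w=0$. As $C_0$ is supported on $\{a,b\}\times\{a,b\}$, we have $\mathcal C_0r=\mathcal C_0D=0$ by \eqref{eq:C0}. So $Y_0$ is a standard Wiener process at equilibrium, for every $\theta$. In the identity
\begin{equation}\label{eq:x}
x(t)=\mathrm e^{-t}x(0)+\int_0^t\mathrm e^{-(t-u)}\,\dd Y_0(u),
\end{equation}
the first term tends to zero as $t\to\infty$. The finite-dimensional distributions of $x(T+\cdot)$ thus converge, as $T\to\infty$, to those of the stationary Ornstein-Uhlenbeck process. By stationarity they do not depend on $T$, which proves (a).

Suppose that the machine halts. Taking stationary expectations in the equation for $x$, and using \eqref{eq:C0} with Lemmas~\ref{lem:moments}(i) and \ref{lem:w}, we find
\[
\E(x)=\mu(\varphi_0)=2\varepsilon\operatorname{Re}\int w\,\dd\gamma=2\varepsilon c'\theta .
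\]
This proves (b).
\end{proof}

\subsubsection*{Other observation regimes}

The same models give undecidability in several other experimental settings.
\begin{enumerate}
\item \textit{Snapshots and measurement error.} Suppose that the stationary process is observed at a non-empty set of times, possibly with independent additive errors of known distribution and mean zero. In case (a) the distribution of the data does not depend on $\theta$. In case (b) its mean determines $\theta$.
\item \textit{Perturbed initial condition.} As in \cite{Browning25}, let $\mathbf y(0)$ be stationary and reset $x(0)$ to a known value $x_0$. By \eqref{eq:x}, in case (a) the output is an Ornstein-Uhlenbeck process started at $x_0$. In case (b) its mean is $\mathrm e^{-t}x_0+(1-\mathrm e^{-t})c\theta$.
\item \textit{Unknown initial distribution.} Call $\theta$ identifiable if distinct values never give the same output distribution, whichever two initial distributions are used. In case (a) the stationary distributions violate this. In case (b), $Y_0(T)=x(T)-x(0)+\int_0^Tx\,\dd t$ is observed, and $\E(Y_0(T))/T\to c\theta$ from every initial distribution.
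\end{enumerate}

\section{Partially observed deterministic systems}\label{sec:ode}

Equilibrium is defined through a long-time limit, and many long-time properties are undecidable for ODEs. One might therefore suspect that noise plays no part in Corollary~\ref{cor:main}. The next result shows that it does. For an ODE, the stationary output is the process obtained by drawing the initial state from an invariant probability measure.

\begin{theorem}\label{thm:ode}
Consider $\mathbf y'=\mathbf f(\mathbf y,\theta)$ with scalar output $\psi(\mathbf y,\theta)$, where $\mathbf f$ and $\psi$ are polynomials with rational coefficients. Let the parameter set $\Theta$ and the compact state space $K$ be semialgebraic sets defined over the rationals. Suppose that, for every $\theta\in\Theta$, the set $K$ is forward invariant and carries exactly one invariant probability measure. Then the relation $\theta\sim\theta^*$ is semialgebraic, and a description of it can be computed. In particular, global and local identifiability at equilibrium are decidable for such models.
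\end{theorem}

\begin{proof}
Run two copies of the system, with states $\mathbf y,\mathbf y^*$ and parameters $\theta,\theta^*$. Let $p_0=\psi(\mathbf y,\theta)-\psi(\mathbf y^*,\theta^*)$, and let $p_k$ be its $k$th time derivative along the joint flow, expressed as a polynomial. By Hilbert's basis theorem, there is a $k$ for which $p_{k+1}$ lies in the ideal generated by $p_0,\dots,p_k$. Ideal membership tests find such a $k$. This ideal is closed under time differentiation. By analyticity, the two outputs agree for all $t\ge0$ if and only if $p_0=\dots=p_k=0$ initially.

We claim that $\theta\sim\theta^*$ if and only if these equations have a solution $(\mathbf y,\mathbf y^*)\in K^2$. Given a solution, take a limit point of the time averages along its orbit. This is an invariant probability measure of the joint flow, supported on pairs with identical outputs. Its marginals must be the two unique invariant measures, so $\theta\sim\theta^*$.

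Conversely, for each parameter value, the output paths starting from $K$ form a compact subset of $C([0,\infty))$. This set has probability one under the stationary output distribution. If the two distributions coincide, the two sets intersect, which gives a solution.

Thus $\theta\sim\theta^*$ is expressed by a computable first-order formula over the reals, and so are global and local identifiability. Quantifier elimination \cite{Basu} completes the proof.
\end{proof}

\section{Discussion}

A general tool for structural identifiability would accept a polynomial SDE and return its identifiable parameter combinations. For observations at statistical equilibrium, no such tool can be both complete and guaranteed to terminate. In particular, the absence of a stopping rule noted in \cite{Browning25} cannot be repaired in any extension that covers all regular quadratic models. This conclusion does not depend on the use of moments or of differential algebra. Nor would it help to ask only for identifiability at almost every parameter value, since the two cases of Theorem~\ref{thm:main} hold for all $\theta$.

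Theorem~\ref{thm:ode} indicates where the deterministic argument breaks down. For the ODEs considered there, equality of stationary outputs is witnessed by one pair of trajectories, and hence by finitely many polynomial equations. In our SDEs, it rests on infinitely many cancellations among averages. Numerical bounds on stationary moments \cite{Kuntz} do not avoid the difficulty. If the sweep machine halts after $\tau$ steps, the series in Lemma~\ref{lem:w} gives $0<c\le\varepsilon^\tau$. No accuracy that can be computed in advance from the model is sufficient to separate $c$ from zero.

The result has definite limits. The quadratic models have unbounded dimension, and the models of fixed dimension have unbounded degree. We obtain no obstruction for the two-dimensional systems of \cite{Browning25}. The noise in the unobserved variables is state dependent, correlated with that of the observed variable, and degenerate on the boundary of $\Omega$. Our argument does not cover models with purely additive noise, uniformly elliptic models, or chemical Langevin equations.

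Finally, the initial condition matters. Suppose that \eqref{eq:model} starts from a known state with $\operatorname{Re}\rho_{ho}(0)\ne0$. By \eqref{eq:X} and \eqref{eq:C0}, the second derivative of $\E(x(t))$ at $t=0$ is affine in $\theta$ with slope $2\varepsilon^2\operatorname{Re}\rho_{ho}(0)$. The parameter is then identifiable whether or not the machine halts. Our construction therefore does not settle decidability from a known initial state. A complete algorithm for polynomial SDEs will have to rely on information of this kind, or restrict the structure of the model.

\appendix
\section{Appendix}

\subsection{Simulation by sweep machines}\label{app:sweep}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Represent counter values $(n_1,n_2)$ by any integer $\nu=2^{n_1}3^{n_2}5^l$, stored in the sweep machine as $(\nu-1,0)$ or $(0,\nu-1)$. An increment multiplies $\nu$ by $2$ or $3$. A successful decrement multiplies it by $5/2$ or $5/3$, and a test that finds zero multiplies it by $5$. The factor and the next instruction are determined by the current instruction and by $\nu$ modulo $6$. In lowest terms, each factor is $\alpha/\kappa$ with $\alpha>\kappa$ and $\kappa\mid\nu$.

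To multiply by $\alpha/\kappa$, start from $m_i=\nu-1$ and $m_{i'}=0$. Repeat the move instruction on counter $i$ until its zero branch is taken. This takes exactly $\nu$ executions and leaves $m_i=0$. After every $\kappa$th execution, including the last, apply the add instruction to counter $i'$ a total of $\alpha-\kappa$ times, omitting one addition on the first occasion. At the end,
\[
m_{i'}=\nu+(\alpha-\kappa)\frac\nu\kappa-1=\frac\alpha\kappa\,\nu-1,
\]
as required.

Finitely many states suffice. They record the simulated instruction, the factor, the index $i$, the number of executions modulo $\kappa$, the pending additions, whether the omission and the zero branch have occurred, and $m_{i'}$ modulo $6$. The last item supplies the new value of $\nu$ modulo $6$. The machine begins with one multiplication by $5$, so that this residue is available without the program depending on $n$. It enters $h$ when the simulated machine halts.
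\end{proof}

\subsection{Regularity of the stochastic model}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We work first under $\mathbb Q$. The matrices $K_j$ are unitary and anti-Hermitian, so It\^o's lemma gives
\[
\dd s=2|Z|^2\dd t-s\,\big(4s\,\dd t+2Z\cdot\dd\beta\big),\qquad s=s(Z).
\]
By variation of constants, $s(t)=E(t)\big(s(0)+2\int_0^tE(u)^{-1}|Z(u)|^2\dd u\big)$ for a positive stochastic exponential $E$. If $Z(0)\in\overline\B$, this is positive for all $t>0$. Thus $Z$ does not explode and lies in $\B$ at positive times.

Next, let $\rho$ be positive semidefinite and $z\in\overline\B$. The matrix $X$ in \eqref{eq:X} has at most $N$ non-zero entries, each of modulus at most $\varepsilon N\tr\rho$. Each of the $N^2+3$ matrices $C_j$ has operator norm at most $2\varepsilon N$. Therefore
\[
\Big\|X+X^*-\sum_jC_j\rho C_j^*\Big\|\le\big(2\varepsilon N^2+8\varepsilon^2N^4\big)\tr\rho\le\frac{\tr\rho}{N+1}.
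\]
Since $D\succeq I/(N+1)$, it follows that
\begin{equation}\label{eq:pos}
\mathcal K(z)\rho:=\mathcal B(z)\rho+2\rho-\sum_jC_j\rho C_j^*\succeq\frac{\tr\rho}{N+1}\,I .
\end{equation}
Let $\Psi$ be the fundamental solution of $\dd\Psi=-\Psi\,\dd t+\sum_jC_j\Psi\,\dd Y_j$, which is invertible. By It\^o's lemma, the solution of \eqref{eq:xi} is $\xi=\Psi\eta\Psi^*$, where
\[
\eta'=\Psi^{-1}\big[\mathcal K(Z)(\Psi\eta\Psi^*)\big](\Psi^*)^{-1},\qquad\eta(0)=\xi(0).
\]
Along each sample path, this is a linear ODE with continuous coefficients. By \eqref{eq:pos}, every term of its Picard series is positive semidefinite, and the first-order term is positive definite for $t>0$. Thus $\xi(t)$ is positive definite for $t>0$.

Put $\rho=\xi/\tr\xi$. Since $\mathcal B(Z)\xi$ has trace zero,
\[
\dd(\tr\xi)=(\tr\xi)\sum_j\varphi_j(\rho)\,\dd Y_j .
\]
The $\varphi_j$ are bounded on density matrices, so $\tr\xi$ is a positive martingale with mean one. By Girsanov's theorem, $\beta$ and the processes $W_j=Y_j-\int\varphi_j(\rho)\,\dd t$ are independent standard Wiener processes on $[0,T]$ under $\tr\xi(T)\,\dd\mathbb Q$. It\^o's lemma for the quotient gives
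\[
\dd\rho=\mathcal B(Z)\rho\,\dd t+\sum_j\big(\mathcal C_j\rho-\varphi_j(\rho)\rho\big)\big(\dd Y_j-\varphi_j(\rho)\,\dd t\big),
\]
which is the last equation of \eqref{eq:model}. The coefficients of \eqref{eq:model} are locally Lipschitz, so its solution is unique pathwise and in distribution. This proves the stated representation and the first condition of Definition~\ref{def:regular}.

For the second condition, we show that the noise vectors span all directions. Those of $\beta$ span the $Z$ directions, since $s>0$ in $\B$. If $\rho$ is positive definite, the map $H\mapsto H\rho+\rho H$ is a bijection of the Hermitian matrices. The vectors of $W_3,\dots,W_J$, which have no $x$ or $Z$ component, therefore span the Hermitian matrices of trace zero. Finally, the vector of $W_0$ has $x$ component one.

For the third condition, \eqref{eq:x} shows that $x(t)-\mathrm e^{-t}x(0)$ is the sum of a uniformly bounded term and a centred Gaussian of variance at most $\frac12$. The Krylov--Bogolyubov argument thus gives stationary distributions for the Feller processes $\mathbf y$ and $(x,\mathbf y)$. Letting $t\to\infty$ in the same decomposition shows that all stationary moments are finite. By the first condition, every stationary distribution is carried by $\Omega$ or $\R\times\Omega$, respectively. On these connected open sets, the diffusions are non-explosive and have smooth coefficients and positive definite diffusion matrices. They are therefore strong Feller and irreducible, and such a process has at most one stationary distribution \cite[Chapter 4]{DaPrato}.
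\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bellman} R. Bellman and K. J. \AA str\"om. On structural identifiability. \textit{Mathematical Biosciences} 7 (1970), 329--339.
\bibitem{Ljung} L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. \textit{Automatica} 30 (1994), 265--276.
\bibitem{Hong} H. Hong, A. Ovchinnikov, G. Pogudin and C. Yap. Global identifiability of differential models. \textit{Communications on Pure and Applied Mathematics} 73 (2020), 1831--1879.
\bibitem{Clemente} L. Clemente. Algorithmic analysis of systems with affine input and polynomial state. arXiv:2503.22558 (2025).
\bibitem{Faul} L. Faul, L. Hoessly and P. Xia. Identifiability of SDEs for reaction networks. arXiv:2505.07638 (2025).
\bibitem{Browning20} A. P. Browning, D. J. Warne, K. Burrage, R. E. Baker and M. J. Simpson. Identifiability analysis for stochastic differential equation models in systems biology. \textit{Journal of the Royal Society Interface} 17 (2020), 20200652.
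\bibitem{Ceccarelli} A. Ceccarelli, A. P. Browning and R. E. Baker. Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data. arXiv:2605.13504 (2026).
\bibitem{Browning25} A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman and R. E. Baker. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241 (2025).
\bibitem{Zubia} M. Zubia and N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104 (2026).
\bibitem{Mullner} J. M\"ullner, M. Moosbrugger and L. Kov\'acs. Strong invariants are hard: on the hardness of strongest polynomial invariants for (probabilistic) programs. arXiv:2307.10902 (2023).
\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058 (2026).
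\bibitem{Baeumer} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766 (2026).
\bibitem{Braverman} M. Braverman, A. Grigo and C. Rojas. Noise vs computational intractability in dynamics. arXiv:1201.0488 (2012).
\bibitem{Denef} J. Denef and L. Lipshitz. Power series solutions of algebraic differential equations. \textit{Mathematische Annalen} 267 (1984), 213--238.
\bibitem{Jancar} P. Jan\v{c}ar. Undecidability of bisimilarity for Petri nets and some related problems. \textit{Theoretical Computer Science} 148 (1995), 281--301.
\bibitem{Turakainen} P. Turakainen. Generalized automata and stochastic languages. \textit{Proceedings of the American Mathematical Society} 21 (1969), 303--309.
\bibitem{Barchielli} A. Barchielli and M. Gregoratti. \textit{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.
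\bibitem{Minsky} M. L. Minsky. \textit{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Kunita} H. Kunita. \textit{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{Basu} S. Basu, R. Pollack and M.-F. Roy. \textit{Algorithms in Real Algebraic Geometry}, second edition. Springer, 2006.
\bibitem{Kuntz} J. Kuntz, M. Ottobre, G.-B. Stan and M. Barahona. Bounding stationary averages of polynomial diffusions via semidefinite programming. arXiv:1606.01153 (2016).
\bibitem{DaPrato} G. Da Prato and J. Zabczyk. \textit{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.
\end{thebibliography}

\end{document}
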